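# Certifiable Robustness Has No Dichotomy Beyond Functional Dependencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A prediction is certifiably robust if it is the same however an inconsistent training set is repaired. For $k$-Nearest Neighbors ($k$-NN) under functional dependencies (FDs), Fan and Koutris proved that certification is either in P or coNP-complete, and that a simple test tells which. We show that no such classification exists for *conditional* functional dependencies (CFDs), a standard extension of FDs in data cleaning. For every efficiently computable nondecreasing function $g(n)\le n$, we construct a fixed set of CFDs under which certification, for every fixed $k$, is polynomially equivalent to satisfiability of circuits with $g(n)\log n$ inputs. Hence, unless P = NP, CFDs give infinitely many incomparable intermediate problems, and their tractability is undecidable. If the two tuples of a dependency may be selected by different conditions, the dichotomies for counting predictions, counting repairs and finding minimum-weight repairs fail as well.

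## 1 Introduction

Training data often violate integrity constraints, and there are usually many ways to restore consistency. A *repair* is a maximal consistent subset of the data. If the classifiers trained on all repairs give a test point the same label, the prediction is *certifiably robust*, and it does not matter which repair is the right one.

Fan and Koutris [9] determined the cost of this guarantee for $k$-NN under every set of FDs. Certification is in P if, up to equivalence, the left-hand sides of the FDs form a chain, and it is coNP-complete otherwise. The same condition governs minimum-weight repairs, the number of repairs that predict a label [9], and the total number of repairs [19].

Cleaning rules, however, often hold for only part of a table. CFDs were introduced to express such rules [10], and cleaning systems also accept the more general denial constraints [22].

**Example 1.** The following tuples are listed by increasing distance from a test point.

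| | Country | Zip | City | label |
|---|---|---|---|---|
| $t_1$ | UK | 10 | a | 0 |
| $t_2$ | UK | 10 | b | 1 |
| $t_3$ | US | 10 | c | 0 |
| $t_4$ | US | 10 | d | 0 |
| $t_5$ | UK | 20 | e | 1 |

Consider the CFD stating that Zip determines City among UK tuples. There are two repairs, which omit $t_1$ and $t_2$ respectively, and 3-NN predicts 0 on both. Under the FD Country, Zip $\to$ City, the prediction is not robust: $\{t_1,t_3,t_5\}$ predicts 0 and $\{t_2,t_3,t_5\}$ predicts 1.

Which sets of CFDs admit efficient certification? One might expect a refinement of the chain condition. There is still one table and no query, conflicts still involve two tuples, and an attribute is compared only with the same attribute or with a constant. We prove that, unless P = NP, there is neither a dichotomy nor a computable criterion for tractability.

The main obstacle is that these constraints cannot require a tuple to be present. Intermediate problems are usually obtained by padding a hard problem, but here the padding can be deleted from the input. We therefore make the padding carry the information. A choice in one part of the instance can reach another part only along a chain of tuples that spells out a computation of a fixed Turing machine. Each place that such a chain can reach must be announced by the machine, so a slow machine leaves few choices that matter. The technical work is to show that incomplete, incorrect and overlapping chains add no complexity.

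***Our Contribution.***

- We show that certification under CFDs realizes every efficiently computable level of limited nondeterminism exactly (Section 6). The same holds for consistent answers to a query with a single atom.
- We prove a similar result for counting, for minimum-weight repairs and for $k$ given in the input, under two-tuple denial constraints of a very restricted form (Section 7).
- We deduce that these problems have no dichotomy and that their tractability is undecidable, assuming only P ≠ NP, or FP ≠ #P for counting (Section 8).

## 2 Related Work

***Certain Query Answering.*** Repairs and consistent answers originate in [1]. Consistent answering is coNP-complete for some denial constraints [5], and it has a dichotomy for self-join-free conjunctive queries under primary keys [16]. Fontaine [12] and Lutz and Wolter [20] showed that dichotomies for richer combinations of constraints and queries would imply the CSP dichotomy. Those results show that a classification is hard to prove, whereas ours show that none exists.

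***Subset Repairs.*** For FDs, dichotomies are known for counting repairs [19], counting repairs that satisfy a self-join-free query [4], and minimum-weight repairs [9]. A dichotomy for update repairs under unary FDs appeared recently [14]. Our proofs go through the problem Forbidden-Repair introduced in [9], and Lemma 13 adapts reductions from that paper.

***Certifiable Robustness in ML.*** Karlaš et al. [13] gave polynomial-time certification algorithms for $k$-NN over incomplete data. Bian et al. [3] did so for Naive Bayes. The closest work to ours is [9].

***Intermediate Problems.*** Lemma 15 uses Ladner's delayed diagonalization [17]. Feder and Vardi [11] ruled out a dichotomy for monotone monadic SNP with inequality by encoding computation tableaux; see [2] for a detailed proof. We also use tableaux. Their formulas can inspect patterns of many input facts, while our constraints see two rows, either of which a repair may delete. For limited nondeterminism, see [7, 15, 21].

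## 3 Preliminaries

A *schema* $\mathbf R$ consists of one relation schema and a finite set $\Sigma$ of constraints. Values are integers, and other finite objects are coded as integers. The schema is fixed, and the input is an instance $D$.

***Conditional Functional Dependencies.*** Let $\pi$ be a conjunction of conditions of the form attribute = constant. A CFD [10] has one of two forms.

- $[\pi]\,X\to A$: any two tuples that satisfy $\pi$ and agree on $X$ agree on $A$.
- $\pi\Rightarrow A=c$: every tuple that satisfies $\pi$ has the constant $c$ in attribute $A$.

***Cross Dependencies.*** Fix an attribute Tag. For constants $\tau,\tau'$, the *cross dependency* $[\tau,\tau']\,X\to A$ is the denial constraint
$$\forall s,t\ \ \neg\big(s[\mathrm{Tag}]=\tau\wedge t[\mathrm{Tag}]=\tau'\wedge s[X]=t[X]\wedge s[A]\ne t[A]\big).$$
It is a CFD when $\tau=\tau'$. In both languages, $X\to *$ abbreviates $X\to A$ for every attribute $A$.

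***Repairs.*** A tuple is *valid* if it satisfies $\Sigma$ by itself. Invalid tuples occur in no repair, so we always discard them. Two valid tuples *conflict*, or are *neighbors*, if together they violate $\Sigma$. The repairs of $D$ are its maximal conflict-free subsets.

Given a set $S\subseteq D$ of *forbidden* tuples, we call the other tuples *free*. A *cover* is a conflict-free set of free tuples that contains a neighbor of every forbidden tuple. A repair that avoids $S$ is a cover, and every repair that extends a cover avoids $S$.

***Nearest Neighbor Classifiers.*** Labels come from a fixed finite set containing 0 and 1. On a repair, $k$-NN predicts the label that has a strict plurality among the $k$ tuples closest to the test point, or among all tuples if there are fewer than $k$. A tie predicts no label. The test point is *certifiably robust* if some label is predicted on every repair.

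### 3.1 Problem Definitions

**Definition 2.** For a schema $\mathbf R$ we consider the following problems, taken from [9, 19].

- $\text{CR-NN}_<\langle\mathbf R,k\rangle$: given a labeled instance ordered by distance from a test point, is the point certifiably robust? In $\text{CR-NN}_p\langle\mathbf R,k\rangle$ the order is given by the $p$-norm, for an integer $p\ge1$. In $\text{CR-NN}_<\langle\mathbf R\rangle$, $k$ is part of the input.
- $\#\text{CR-NN}_<\langle\mathbf R\rangle$: how many repairs predict a given label?
- $\#\text{Repairs}\langle\mathbf R\rangle$: how many repairs are there?
- $\text{Forbidden-Repair}\langle\mathbf R\rangle$: given $S\subseteq D$, does some repair avoid $S$?
- $\text{Min-Repair}\langle\mathbf R\rangle$: given nonnegative tuple weights, does some repair have weight at most a given bound?

We write $\le$ for polynomial-time Turing reducibility and $\equiv$ for the corresponding equivalence.

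## 4 Main Results

**Definition 3 (Budget).** A *budget* is a nondecreasing function $g:\mathbb N\to\mathbb N$ with $g(n)\le n$ that is computable in time polynomial in $n$. It defines two problems.

- $\text{Sat}_g$: given $n\ge 2$ in unary and a circuit over $\wedge,\vee,\neg$ with at most $g(n)\lceil\log_2n\rceil$ inputs, is the circuit satisfiable?
- $\text{Clique}_g$: given a graph with $n$ vertices and $m\le g(n)$, is there a clique of size $m$?

Their counting versions are $\#\text{Sat}_g$ and $\#\text{Clique}_g$.

Clearly $\text{Clique}_g\le\text{Sat}_g$. All four problems take polynomial time if $g$ is bounded. They are NP-complete or #P-complete, respectively, if $g(n)=n$ for all large $n$.

**Theorem 4 (Main Theorem).** *From a polynomial-time program for a budget $g$, one can compute a CFD schema $\mathbf R_g$ such that, for all $k,p\ge1$,*
$$\text{CR-NN}_<\langle\mathbf R_g,k\rangle\equiv\text{CR-NN}_p\langle\mathbf R_g,k\rangle\equiv\text{Forbidden-Repair}\langle\mathbf R_g\rangle\equiv\text{Sat}_g .$$
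*The reductions from $\text{Sat}_g$ to the complements of the first two problems are many-one.*

For example, fix an integer $c\ge2$ and take $g(n)=\Theta(\log^{c-1}n)$. Certification then takes quasi-polynomial time. Under Turing reductions it is complete for the class $\beta_c\mathrm P$ of problems solvable in polynomial time with $O(\log^cn)$ nondeterministic bits [7, 15].

**Theorem 5.** *From a polynomial-time program for a budget $g$, one can compute a schema $\mathbf Q_g$ of cross dependencies such that:*

- *$\text{Clique}_g\le\Pi\le\text{Sat}_g$ for every decision problem $\Pi$ of Definition 2 over $\mathbf Q_g$;*
- *$\#\text{Clique}_g\le\Pi\le\#\text{Sat}_g$ for both counting problems $\Pi$ of Definition 2 over $\mathbf Q_g$.*

**Corollary 6 (No dichotomy).** *If P ≠ NP, there are infinitely many CFD schemas whose problems $\text{CR-NN}_<\langle\mathbf R,k\rangle$, for every fixed $k$, are pairwise incomparable under $\le$. None of these problems is in P or coNP-hard.*

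**Corollary 7 (No criterion).** *Fix $k$ and assume P ≠ NP. The set of CFD schemas for which $\text{CR-NN}_<\langle\mathbf R,k\rangle$ is in P is not recursively enumerable, and neither is its complement. The same holds with "coNP-complete" in place of "in P".*

For cross dependencies, both corollaries hold for every problem of Definition 2, with NP or #P in place of coNP where appropriate. For the counting problems, FP replaces P and the assumption is FP ≠ #P.

***Certain Answers.*** The schema $\mathbf R_g$ has an attribute $\Delta$ such that deciding whether every repair contains a tuple with $\Delta=0$ is also equivalent to $\text{Sat}_g$. So both corollaries apply to consistent answering of one-atom queries under CFDs.

## 5 Rationing Choices with a Reader

Both constructions use a finite program that follows pointers in a read-only memory. Its *registers* will become attributes.

An *array* $T$ has a set $\mathrm{key}(T)$ of registers and a value attribute $\mathrm{val}(T)$. The value attribute is another register for a *pointer array*, and a special attribute $E$ for a *symbol array*. An *address* is an array together with values for its key, and an *entry* is an address together with a value. Two entries *clash* if they have the same address and different values. A *memory* contains exactly one entry for each address. Every clash-free set of entries extends to a memory.

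A *state* $q$ has a set $K_q$ of registers and an array $T_q$ with $\mathrm{key}(T_q)\subseteq K_q$. If $T_q$ is a pointer array, then $\mathrm{val}(T_q)\in K_q$. Otherwise $q$ specifies a symbol $\gamma_q$. A *configuration* $u$ consists of a state $q$ and values for $K_q$. It determines an entry $\mathrm{ent}(u)$ of $T_q$, which we regard as the entry just read.

Given a set of transitions between states, a configuration of $q'$ *follows* a configuration of $q$ if $(q,q')$ is a transition and the two agree on $K_q\cap K_{q'}$.

**Definition 8 (Reader).** A *reader* has finitely many states, transitions between distinct states, and an initial state $q_0$. For every memory $\mu$ we require that:

- exactly one configuration of $q_0$ has its entry in $\mu$;
- every configuration is followed by at most one configuration whose entry is in $\mu$.

These conditions define the *run* $c_1,c_2,\dots$ on $\mu$. Some states are *ringing*, and each of them designates one of its registers. The *slot* of a ringing configuration is that register together with its value.

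**Lemma 9.** *From a polynomial-time program for a budget $g$, one can compute a reader, with designated registers among $Y_0,Y_1,Y_2$, such that:*

1. *For every memory and every $n$, at most $g(n)$ of $c_1,\dots,c_n$ are ringing.*
2. *Given $n$, one can compute in time polynomial in $n$ an initial segment of a run that has pairwise distinct configurations and contains at least $g(n)$ ringing configurations, all with different slots.*

*Proof.* Let $M$ be a deterministic Turing machine with one tape, infinite to the right, that starts on a blank tape and works in rounds. In round $n=1,2,\dots$ it computes $g(n)-g(n-1)$ and enters a special state that many times. We arrange that these visits occur at time $n$ or later. There are then at most $g(n)$ visits up to time $n$. Also, at least $g(n)$ visits occur before some time $t(n)$ that is polynomial in $n$.

The reader has registers $X_0,X_1,X_2$ for columns and $Y_0,Y_1,Y_2$ for rows. It checks that the memory holds a tableau of $M$. All subscripts below are modulo 3, and the finite control stores only the residues of $i$ and $j$ and whether $i=0$.

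```
1  Y_0 ← FirstRow
2  for i = 0, 1, 2, ...
3      X_0 ← FirstCol
4      for j = 0, 1, 2, ...
5          read Sym_{i,j}[Y_i, X_j]
6          if i > 0, read Sym_{i-1,j}[Y_{i-1}, X_j]
7          read End_j[X_j]; if it is 1, leave the inner loop
8          X_{j+1} ← NextCol_j[X_j]
9      if the row is rejected, stop
10     Y_{i+1} ← NextRow_i[Y_i]
```

Here Sym and End are symbol arrays, over the tableau alphabet and over $\{0,1\}$ respectively. The reader stops on any other symbol.

The finite control also runs an automaton on the symbols from lines 5 and 6. For $i=0$, it accepts the row if the row is the initial description of $M$, padded with blanks. For $i>0$, it accepts if the row is the successor of the previous row, with the head staying within the row. It also records whether the row contains the special state.

There is one state for each array access and each content of the finite control just after that access, including the symbol read. The registers of a state are:

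- $Y_0$ after line 1;
- $Y_i,Y_{i+1}$ after line 10;
- $Y_i,X_j$ after the other accesses (with $j=0$ in line 3), together with $Y_{i-1}$ if $i>0$, and with $X_{j+1}$ after line 8.

Each state determines the next access and holds its key. A transition introduces a new register only at a pointer access, where it is the target register. That register is never held by the preceding state. Thus Definition 8 is satisfied.

A state is ringing if it has just read 1 in line 7, the row is accepted, and the row contains the special state. It designates $Y_i$.

For (1), fix a memory. Every pass of the outer loop visits the same sequence of columns, and row $i-1$ is read from the same addresses in passes $i-1$ and $i$. By induction, an accepted row $i$ describes $M$ at time $i$. Pass $i$ ends after more than $i$ accesses. So the ringing configurations among $c_1,\dots,c_n$ correspond to distinct visits to the special state before time $n$, and there are at most $g(n)$ of them.

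For (2), store the $t(n)\times t(n)$ tableau of $M$. Name row $i$ by the value $i$ and column $j$ by the value $j$, and mark only the last column with End. Take the run up to the end of the last row. Each configuration determines its line, its row and, in lines 3–8, its column, so none repeats. Different rows give different slots. ∎

## 6 Conditional Functional Dependencies

In this section we prove Theorem 4.

### 6.1 The Schema

***States.*** Take the reader of Lemma 9 and add a register $W$ to every state. This register distinguishes copies of a run. We add two further types of states.

- For $a\in\{0,1,2\}$, there is an *exit state* with registers $W,Y_a,V$. It reads a new pointer array $\mathrm{Val}_a$ with key $Y_a$ and value $V$. Every ringing state that designates $Y_a$ has a transition to it. The addresses of the arrays $\mathrm{Val}_a$ thus correspond to slots.
- For $a\in\{0,1,2\}$, there is a *gate state* $h_a$ with one new register $G_a$. It reads the symbol 0 from an array of its own, with key $G_a$. We add transitions in both directions between $h_0$ and each of $h_1,h_2$, and a transition $(h_0,q_0)$.

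The entry of a gate configuration never clashes with the entry of another configuration.

***Groups.*** There is one *group* for each array, three groups $\mathrm{Blk}_q,\mathrm{In}_q,\mathrm{Out}_q$ for each state $q$, and one group $\mathrm{Cl}$. The attributes of $\mathbf R_g$ are the registers, $E$, a spare attribute $\Delta$, and a flag $F_\varphi$ for each group $\varphi$. A tuple *belongs to* $\varphi$ if its flag $F_\varphi$ equals 1. We impose the following CFDs:
$$[F_T=1]\ \mathrm{key}(T)\to\mathrm{val}(T)\quad\text{for each array }T,$$
$$[F_\varphi=1]\ K_q\to *\quad\text{for each }\varphi\in\{\mathrm{Blk}_q,\mathrm{In}_q,\mathrm{Out}_q\},$$
$$[F_{\mathrm{Cl}}=1]\ \emptyset\to * .$$

***Kinds.*** The intended sets of groups, called *kinds*, are:

| Kind | Groups |
|---|---|
| on, for a state $q$ | $T_q,\ \mathrm{Blk}_q,\ \mathrm{In}_q$ |
| off, for a state $q$ | $T_q,\ \mathrm{Blk}_q,\ \mathrm{Out}_q$ |
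| step, for a transition $(q,q')$ | $\mathrm{Cl},\ \mathrm{Out}_q,\ \mathrm{In}_{q'}$ |
| fork | $\mathrm{Cl},\ \mathrm{Out}_{h_0},\ \mathrm{In}_{h_1},\ \mathrm{In}_{h_2}$ |

For each set $\Gamma$ of groups, let $\pi_\Gamma$ say that all flags of $\Gamma$ equal 1. We add these CFDs:

- If no kind contains $\Gamma$, then $\pi_\Gamma\Rightarrow E=0$ and $\pi_\Gamma\Rightarrow E=1$.
- Otherwise, $\pi_\Gamma\Rightarrow F_\varphi=1$ for each $\varphi\notin\Gamma$ that lies in all kinds containing $\Gamma$.
- If $T_q$ is a symbol array, then $F_{\mathrm{Blk}_q}=1\Rightarrow E=\gamma_q$.

This completes $\mathbf R_g$. A tuple is valid exactly when its set of groups is an intersection of kinds and it obeys the last rule. So there are four types of valid tuples.

- *Clause tuples* belong to Cl. Except for forks, they also belong to at most one Out group, at most one In group, and nothing else.
- *Array tuples* have groups $\{T\}$ or $\{T_q,\mathrm{Blk}_q\}$, or are on or off tuples. Each determines one entry.
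- *Stubs* belong to a single In or Out group.
- *Blanks* belong to no group.

For a configuration $u$ of $q$, the *block* $\mathrm{Blk}(u)$ consists of the tuples of $\mathrm{Blk}_q$ that agree with $u$ on $K_q$. Define $\mathrm{In}(u)$ and $\mathrm{Out}(u)$ in the same way. Every tuple of $\mathrm{Blk}(u)$ has the entry $\mathrm{ent}(u)$. Two distinct valid tuples conflict exactly when

- both are clause tuples, or
- both lie in the same set $\mathrm{Blk}(u)$, $\mathrm{In}(u)$ or $\mathrm{Out}(u)$, or
- they are array tuples with clashing entries.

In particular, two array tuples conflict exactly when they share a block or their entries clash.

### 6.2 An Algorithm with Few Guesses

Call $(D,S)$ *clean* if all forbidden tuples are clause tuples or stubs, and the free tuples consist of at most one on tuple $\mathrm{on}(u)$ and at most one off tuple $\mathrm{off}(u)$ for each configuration $u$.

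**Lemma 10.** *Given $(D,S)$, one can compute in polynomial time a list of clean subinstances such that $(D,S)$ has a cover if and only if one of them does.*

*Proof.* **Step 1: free clause tuples.** A cover contains at most one clause tuple. For each free clause tuple, form an instance by deleting it and all its neighbors. Form one more instance by deleting all free clause tuples. The input has a cover exactly when one of these instances does, and none of them has a free clause tuple. We process each separately.

**Step 2: blanks and free stubs.** Discard the instance if it has a forbidden blank, and delete all free blanks.

While there is a free stub $s$, let $C$ be the set $\mathrm{In}(u)$ or $\mathrm{Out}(u)$ that contains it. Delete $s$ and the forbidden tuples of $C$. This preserves the answer. Indeed, $s$ has neighbors only in $C$, so removing $s$ from an old cover gives a new cover. Conversely, a new cover either contains a tuple of $C$ or can be extended by $s$, and in both cases it then covers the deleted tuples.

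**Step 3: forbidden array tuples.** All free tuples are now array tuples. Call a forbidden array tuple $t$ *exposed* if no free tuple shares a block with it. Every cover must contain a tuple whose entry clashes with that of an exposed $t$. So a free tuple with the same entry as $t$ occurs in no cover. Delete such free tuples until none is left, updating the set of exposed tuples along the way.

Discard the instance if some forbidden array tuple has no free neighbor. Otherwise, for each forbidden array tuple $t$, choose a free neighbor $t'$, taken from the block of $t$ if $t$ is not exposed. Every free neighbor of $t'$ is then a neighbor of $t$:

- If $t$ is not exposed, then $t$ and $t'$ have the same block and the same entry.
- If $t$ is exposed, then all free neighbors of $t'$ have the address of $t$, and every remaining free tuple with that address clashes with $t$.

A maximal conflict-free set of free tuples contains $t'$ or a neighbor of $t'$, and hence a neighbor of $t$. Every cover extends to such a set. We may therefore delete all forbidden array tuples.

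**Step 4: redundant free tuples.** Among the free tuples, only on and off tuples can now have forbidden neighbors, so delete the others. Two on tuples of the same configuration conflict and otherwise have the same neighbors, so keep only one. Do the same for off tuples. ∎

In a clean instance, write $u\rightsquigarrow u'$ if a forbidden step tuple lies in $\mathrm{Out}(u)\cap\mathrm{In}(u')$. Then $u'$ follows $u$. The only possible free neighbors of that tuple are $\mathrm{off}(u)$ and $\mathrm{on}(u')$, and $\mathrm{off}(u)$ conflicts with $\mathrm{on}(u)$. So every cover $I$ satisfies
$$\mathrm{on}(u)\in I\ \text{ and }\ u\rightsquigarrow u'\quad\Longrightarrow\quad\mathrm{on}(u')\in I.\tag{1}$$

**Lemma 11.** $\text{Forbidden-Repair}\langle\mathbf R_g\rangle\le\text{Sat}_g$.

*Proof.* By Lemma 10, it suffices to treat a clean instance with at most $n$ tuples. Use one Boolean variable for each free tuple. Being a cover is then a CNF condition, in which only forks give clauses with more than two literals. It becomes a 2-CNF condition once we fix $\mathrm{on}(u)$ for every gate configuration $u$. We show how to fix these variables with few guesses.

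Let $O$ be a set of entries of non-gate configurations. Call a set $P$ of configurations *$O$-closed* if, for every $u\in P$:

- (i) $\mathrm{on}(u)$ is present in the instance;
- (ii) $u$ is a gate configuration or $\mathrm{ent}(u)\in O$;
- (iii) every forbidden tuple in $\mathrm{Out}(u)$ lies in $\mathrm{In}(u')$ for some $u'\in P$.

There is a largest $O$-closed set $P_O$. It is found in polynomial time by starting from all configurations that satisfy (i) and (ii), and repeatedly deleting those that violate (iii). The algorithm is as follows.

1. Guess a set $B$ of at most $g(n)+1$ non-gate configurations whose on tuples are present.
2. Let $O$ consist of the entries of all configurations reachable from $B$ under $\rightsquigarrow$, including those in $B$.
3. For each gate configuration $u$, include $\mathrm{on}(u)$ if and only if $u\in P_O$.
4. Accept if the remaining 2-CNF formula is satisfiable.

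If the algorithm accepts, a cover exists. For the converse, fix a cover $I$. Let $P$ consist of the gate configurations $u$ with $\mathrm{on}(u)\in I$, together with everything reachable from them. By (1), $\mathrm{on}(u)\in I$ for all $u\in P$. Let $O$ be the set of entries of the non-gate configurations in $P$. These are entries of tuples of $I$, so they clash neither with each other nor with any tuple of $I$.

**Sublemma 1.** *Some guess $B$ produces exactly this set $O$.*

*Proof.* If $O$ is empty, take $B=\emptyset$. Otherwise extend $O$ to a memory $\mu$.

The only transition from a gate state to a non-gate state leads to $q_0$, and no transition leaves an exit state. So each reader configuration in $P$ ends a simple $\rightsquigarrow$-path of reader configurations in $P$ that starts in state $q_0$. Such a path has at most $n$ configurations, since each has its own on tuple. All its entries are in $\mu$. With $W$ ignored, it is therefore an initial segment of the run on $\mu$.

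Take a longest such path, say $c_1,\dots,c_\ell$ with $\ell\le n$, and put its first configuration into $B$. Apart from $W$, every reader configuration of $P$ occurs on this path, and so does its entry.

Every exit configuration of $P$ follows a ringing configuration of $P$. By Lemma 9(1), these have at most $g(n)$ slots. So the exit configurations of $P$ have at most $g(n)$ addresses, each with a single value in $O$. Add one exit configuration of $P$ to $B$ for each of these addresses.

Every entry of $O$ is now produced by $B$. No other entry is produced, because only non-gate configurations of $P$ are reachable from $B$. ∎

**Sublemma 2.** *Some cover agrees with the choices that line 3 makes for $O$.*

*Proof.* We first check that $P$ is $O$-closed. Conditions (i) and (ii) are clear. Let $u\in P$, and consider a forbidden tuple in $\mathrm{Out}(u)$. Since $\mathrm{off}(u)\notin I$, this tuple lies in some $\mathrm{In}(u')$ with $\mathrm{on}(u')\in I$. It is thus a step or a fork. For a step we have $u\rightsquigarrow u'$, and for a fork $u'$ is a gate configuration. In both cases $u'\in P$. Hence $P\subseteq P_O$.

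Now let
$$I'=\big(I\setminus\{\mathrm{off}(u):u\in P_O\}\big)\cup\{\mathrm{on}(u):u\in P_O\}.$$
This set has at most one tuple in each block. By (ii), each added tuple has a gate entry or an entry in $O$, so no clash is created. By (iii), a forbidden tuple that was covered by a removed tuple is covered by an added one. So $I'$ is a cover. Since $P\subseteq P_O$, a gate configuration $u$ has $\mathrm{on}(u)\in I'$ exactly when $u\in P_O$. ∎

The algorithm is therefore correct. To reduce to $\text{Sat}_g$, try $B=\emptyset$ directly and enumerate one member of $B$. Specify the other members, with repetition allowed, by $g(n)$ indices of $\lceil\log_2n\rceil$ bits each. Lines 2–4 are computed by a polynomial-size circuit on these bits. ∎

### 6.3 Hardness Result

**Lemma 12.** *There is a many-one polynomial-time reduction from $\text{Sat}_g$ to $\text{Forbidden-Repair}\langle\mathbf R_g\rangle$.*

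*Proof.* Split the inputs of the circuit into words $z_1,\dots,z_m$ of at most $\lceil\log_2n\rceil$ bits, where $m\le g(n)$. There are polynomially many *atoms* $z_i=b$. Push negations to the inputs, and express each literal as a disjunction of atoms. This gives an equivalent circuit whose nodes are atoms and binary AND and OR gates.

Each node $v$ *owns* three gate configurations $h_0(v),h_1(v),h_2(v)$, whose register has value $v$. If $v$ is the atom $z_i=b$, it also owns a *wire*. The wire is the segment from Lemma 9(2), cut off at its $i$-th ringing configuration and given $W=v$, followed by the exit configuration with $V=b$.

The free tuples are $\mathrm{on}(u)$ and $\mathrm{off}(u)$ for all owned configurations $u$. The forbidden tuples are:

- for every node $v$, steps from $h_1(v)$ and from $h_2(v)$ to $h_0(v)$;
- for $v=v'\wedge v''$, steps from $h_0(v)$ to $h_1(v')$ and to $h_2(v'')$;
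- for $v=v'\vee v''$, a fork on $h_0(v),h_1(v'),h_2(v'')$;
- for an atom $v$, a step from $h_0(v)$ to the start of its wire, and steps along the wire;
- for the output node $v$, a stub in $\mathrm{In}(h_0(v))$.

Attributes that are not otherwise determined are set to 0.

$\Rightarrow$ Fix a satisfying assignment. Take $\mathrm{on}(u)$ for every $u$ owned by a true node, and $\mathrm{off}(u)$ for every non-exit $u$ owned by a false node. The reader entries all come from one memory. The chosen exit tuples give the $i$-th slot the value $z_i$, and the slots are distinct. So the set is conflict-free.

Consider a step or fork that leaves $u$. If the owner of $u$ is false, it is covered by $\mathrm{off}(u)$. Otherwise one of its targets has a true owner, and it is covered by that target's on tuple. The stub is covered because the output is true.

$\Leftarrow$ Let $I$ be a cover. Set $z_i=b$ if $I$ contains the on tuple of the exit configuration of the atom $z_i=b$. This holds for at most one $b$, since different values clash. If it holds for none, choose $z_i$ arbitrarily.

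By induction on the circuit, $\mathrm{on}(h_0(v))\in I$ implies that $v$ is true. For atoms and AND gates, this follows from (1). For an OR gate, the fork forces $\mathrm{on}(h_1(v'))$ or $\mathrm{on}(h_2(v''))$, and (1) applies. The stub forces $\mathrm{on}(h_0(v))\in I$ for the output node, so the circuit is satisfied. ∎

### 6.4 From Forbidden Repairs to $k$-NN

**Lemma 13.** *Let $\mathbf R$ be a schema of CFDs or cross dependencies. Suppose that an attribute $\Delta$ occurs in the constraints only through $\to *$, and that tuples which are zero outside $\Delta$ are valid and have no neighbors. Then, for all $k,p\ge1$,*
$$\text{Forbidden-Repair}\langle\mathbf R\rangle\le\text{CR-NN}_p\langle\mathbf R,k\rangle\le\text{CR-NN}_<\langle\mathbf R,k\rangle\le\text{Forbidden-Repair}\langle\mathbf R\rangle .$$

*Proof.* For the first reduction, let $D=\{t_1,\dots,t_n\}$. We may assume $S\neq\emptyset$. Choose $L>n+k+\max_i\|t_i\|_1$. Give $t_i$ the label 0 and the value $\Delta=L+i$ if it is forbidden, and the label 1 and the value $\Delta=2L+i$ otherwise. The tuples remain distinct, so the conflicts do not change. Add $k-1$ tuples that are zero outside $\Delta$, with $\Delta=1,\dots,k-1$. Label $\lceil(k-1)/2\rceil$ of them 0 and the rest 1.

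Take the origin as the test point. The new tuples are closest, followed by the forbidden tuples and then the free ones. A repair therefore predicts 0 exactly when it meets $S$. Some repair meets $S$, so the origin is certifiably robust exactly when no repair avoids $S$.

The second reduction sorts the tuples.

For the third, enumerate the conflict-free sets $J$ with $|J|\le k$. Let $S_J$ consist of the tuples outside $J$ that precede the last tuple of $J$, or of all tuples outside $J$ if $|J|<k$. Then $J$ is the set of voters in some repair exactly when some repair contains $J$ and avoids $S_J$. After deleting $J$ and its neighbors, this is an instance of Forbidden-Repair. We thus obtain all possible outcomes of the classifier. ∎

*Proof of Theorem 4.* The schema $\mathbf R_g$ satisfies the hypotheses of Lemma 13, so the equivalences follow from Lemmas 11–13. Lemma 12 always produces $S\ne\emptyset$, so its composition with the first reduction of Lemma 13 is many-one. ∎

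The claim about certain answers follows too. Every repair contains a tuple with $\Delta=0$ exactly when no repair avoids those tuples. Conversely, the tuples of Lemma 12 differ outside $\Delta$, so we can mark $S$ by setting $\Delta=0$ on $S$ and $\Delta=1$ elsewhere.

## 7 Counting and Optimal Repairs

The algorithm of Section 6 ends with 2-SAT, which does not support efficient counting or optimization. Cross dependencies let us replace it with dynamic programming, because they can disable a step whenever a clashing entry is merely present in the instance.

***The Schema.*** Start again from Lemma 9, and add registers $U,W$ to all reader states. Add the following states, which read no array:

- a *root* state with register $U$, and a transition from it to $q_0$;
- for each ringing state $q$, a *stop* state $\hat q$ with the registers of $q$, and a transition $(q,\hat q)$;
- for $a\in\{0,1,2\}$, a *hub* state with the single register $Y_a$, and a transition to it from each $\hat q$ such that $q$ designates $Y_a$.

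Hub configurations thus correspond to slots.

The attributes of $\mathbf Q_g$ are the registers, Tag, $\Delta$, and a value attribute $V_q$ for each state $q$. States and transitions receive distinct positive tags. The constraints are:

- **(C1)** $[q,q]\ K_q\to *$ for every state $q$.
- **(C2)** $[e,e']\ \emptyset\to *$ for all transitions $e,e'$, including $e=e'$.
- **(C3)** $[e,q]\ K_q\to V_q$ for both ends $q$ of every transition $e$.
- **(C4)** For each transition $e$ into a reader state $q$, and each reader state $q'$ with $T_{q'}=T_q=T$:
  - $[e,q']\ \mathrm{key}(T)\to\mathrm{val}(T)$ if $T$ is a pointer array;
  - $[e,q']\ \mathrm{key}(T)\to\mathrm{Tag}$ if $T$ is a symbol array and $\gamma_q\ne\gamma_{q'}$.
- **(C5)** $[e,\hat q]\ K_{\hat q}\to\mathrm{Tag}$ for each transition $e$ from a ringing state $q$ to a reader state.

A tuple tagged with a state $q$ describes a configuration and a value $V_q$. The tuples of $D$ that describe $u$ form the *block* of $u$, and $u$ is *present* if its block is nonempty. An *arc tuple* is tagged with a transition. It describes a configuration $u$, a configuration $u'$ that follows $u$, and a value for each. Tuples with any other tag have no neighbors.

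By (C3), an arc tuple conflicts with the tuples in the blocks of $u$ and $u'$ whose value differs from its own value for that end. Call the arc tuple *void* if one of the following holds:

- $u'$ is a reader configuration whose entry clashes with that of a present configuration;
- $u'$ is a reader configuration, $u$ is ringing, and the stop configuration following $u$ is present.

These are exactly the cases in which (C4) or (C5) creates a conflict. The arc tuple then conflicts with an entire nonempty block.

A repair without arc tuples chooses one tuple from every nonempty block, subject to containing a neighbor of every arc tuple. For void tuples this is automatic. Each other arc tuple constrains only the blocks of its two ends. So the arc-free repairs are the solutions of a binary constraint problem.

Its constraint graph $\mathcal G$ has the present configurations as vertices. It has an arc $u\to u'$ whenever a non-void arc tuple joins two present configurations $u,u'$.

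**Lemma 14.** *Let $n=|D|$, and let $H$ be the set of hubs that are reachable from a root in $\mathcal G$. Then $|H|\le g(n)$, and $\mathcal G-H$ has treewidth at most 3.*

*Proof.* Consider the reader configurations that have an incoming arc. Their entries do not clash, since those arcs would otherwise be void. Extend these entries to a memory $\mu$.

A simple path from a root to a hub passes through an initial segment $c_1,\dots,c_\ell$ of the run on $\mu$, apart from $U$ and $W$, and then through a stop configuration. Here $\ell\le n$, and the hub is the slot of $c_\ell$. Lemma 9(1) gives $|H|\le g(n)$.

By Definition 8, a reader configuration has at most one arc to a reader configuration. It has none if its stop configuration is present. A stop configuration has at most one outgoing arc, and a hub has none. So every vertex other than a root has out-degree at most 1.

Delete $H$ and all roots, and consider a weakly connected component $C$ of what remains. It has at most one cycle, so its treewidth is at most 2. There are two cases.

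- If $C$ contains a hub, then every vertex of $C$ has a directed path to this hub. The hub is not in $H$, so no root is adjacent to $C$.
- If $C$ contains no hub, then $U$ is constant on $C$. So at most one root is adjacent to $C$.

Each component of $\mathcal G-H$ therefore contains at most one root, and deleting it leaves treewidth at most 2. ∎

*Proof of Theorem 5.* **Upper bounds.** Compute $H$, and fix one tuple in the block of each hub of $H$. By Lemma 14, the remaining constraint problem has treewidth at most 3. Dynamic programming over a tree decomposition [6] finds a minimum-weight solution in polynomial time. Run over polynomials in a constant number of variables, it also counts the solutions $I$ by the vector $(|I\cap Z_1|,\dots,|I\cap Z_r|)$, for any constant number of given sets $Z_j\subseteq D$.

A repair that contains an arc tuple contains exactly one, by (C2). Once this tuple and its neighbors are deleted, only independent blocks and isolated tuples remain. The same computations apply to these repairs without any guessing.

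For $k$-NN, let $t_1,\dots,t_n$ be the given order. For each $j$, count the repairs that contain $t_j$ and exactly $k$ of $t_1,\dots,t_j$, classified by how many of these $k$ tuples have each label. Count the repairs with fewer than $k$ tuples by their labels in the same way. This gives the number of repairs with each outcome, in time polynomial in $n$, even if $k$ is part of the input.

The choices in $H$ take at most $g(n)\lceil\log_2n\rceil$ bits. Hence each decision problem reduces to $\text{Sat}_g$. Each counting problem asks for the sum, over these choices, of a nonnegative integer computable in polynomial time. One call to $\#\text{Sat}_g$ for each bit of this integer computes the sum.

**Lower bounds.** Take a graph with $n$ vertices and an integer $m\le g(n)$. We may assume that $m\ge2$ and that the graph has an edge.

For each pair $1\le i<j\le m$, create a root with $U=(i,j)$. Its block has one value for each ordered pair $(a_i,a_j)$ of adjacent vertices. For each $w\in\{i,j\}$, attach a path to this root. The path consists of the segment from Lemma 9(2) up to its $w$-th ringing configuration, with $U=(i,j)$ and $W=w$, followed by the stop configuration and the hub of the $w$-th slot. The $m$ hubs are shared among the paths. Every block other than a root block has one value for each vertex.

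Between consecutive configurations, add an arc tuple for every *mismatched* pair of values. The root value $(a_i,a_j)$ matches the vertex $a_w$ on path $w$. Elsewhere, matching means equality. Unused attributes are 0.

No arc tuple is void. Indeed, all entries come from one memory. Also, the only stop configuration with given $U,W$ follows the last reader configuration of that path, which does not occur earlier on the path.

An arc tuple excludes exactly its own pair of values. So the arc-free repairs correspond bijectively to the sequences $(a_1,\dots,a_m)$ of pairwise adjacent vertices. Their number is $m!$ times the number of $m$-cliques.

Forbidding all arc tuples gives $\text{Clique}_g\le\text{Forbidden-Repair}\langle\mathbf Q_g\rangle$. Giving them weight 1, and all other tuples weight 0, handles Min-Repair. Lemma 13 applies to $\mathbf Q_g$ and handles certification.

The repairs that contain an arc tuple can be counted in polynomial time and subtracted from the total. So $\#\text{Clique}_g\le\#\text{Repairs}\langle\mathbf Q_g\rangle$. Giving all tuples the same label reduces #Repairs to #CR-NN. ∎

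## 8 Intermediate Problems and Undecidability

**Lemma 15.** *If P ≠ NP, there are budgets $g_1,g_2,\dots$ such that $\text{Clique}_{g_i}\not\le\text{Sat}_{g_j}$ whenever $i\ne j$. If FP ≠ #P, the same holds for the counting versions.*

*Proof.* List all triples $(i,j,N)$, where $i\ne j$ and $N$ is an oracle machine with a polynomial clock. Put $g_h(0)=0$ for all $h$, and make the first triple *current*.

At stage $n\ge1$, let $(i,j,N)$ be current. Set $g_i(n)=n$, and set $g_h(n)=g_h(n-1)$ for $h\ne i$. Then spend $n$ steps on a brute-force search for an input on which $N$ with oracle $\text{Sat}_{g_j}$ disagrees with $\text{Clique}_{g_i}$. The search tries the inputs in order. Looking up a budget at an argument at most $n$ counts as one step, and the search is abandoned if it needs a larger argument. If the search succeeds, the next triple becomes current.

Each $g_h$ is nondecreasing and at most $n$. It is computable in polynomial time by replaying the first $n$ stages, so it is a budget.

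Suppose that some triple $(i,j,N)$ stays current forever. Then $g_i(n)=n$ for all large $n$, and $g_j$ is bounded. So $\text{Clique}_{g_i}$ is NP-hard and $\text{Sat}_{g_j}$ is in P. Since P ≠ NP, the machine $N$ errs on some input. The search finds the first such input at a sufficiently late stage, a contradiction. Thus every potential reduction fails.

The proof for counting is identical, using the #P-hardness of counting cliques of a given size. ∎

*Proof of Corollary 6.* Take the budgets of Lemma 15, and let $\Pi_i$ be the certification problem for $\mathbf R_{g_i}$. Theorem 4 gives $\text{Clique}_{g_i}\le\Pi_i\le\text{Sat}_{g_i}$. Hence $\Pi_i\not\le\Pi_j$ for $i\ne j$. If $\Pi_i$ were in P, it would reduce to every $\Pi_j$. If it were coNP-hard, every $\Pi_j$ would reduce to it. ∎

*Proof of Corollary 7.* Given a Turing machine, let $t\in\mathbb N\cup\{\infty\}$ be its running time on the empty input. Define
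$$g(n)=\min(n,t),\qquad g'(n)=\begin{cases}n&\text{if }t\le n,\\0&\text{otherwise.}\end{cases}$$
Both are budgets, and programs for them can be computed from the machine.

Certification is always in coNP, since at most two repairs witness a failure of robustness. By Theorem 4, if the machine halts, certification is in P for $\mathbf R_g$ and coNP-complete for $\mathbf R_{g'}$. If it does not halt, the roles are exchanged. Assuming P ≠ NP, both the halting problem and its complement therefore many-one reduce to each of the two sets of schemas. ∎

Using Theorem 5 in place of Theorem 4 proves the versions for cross dependencies stated in Section 4.

## 9 Conclusion

Under FDs, one efficiently testable condition determines the complexity of certifiable robustness for $k$-NN. We have shown that, unless P = NP, attaching conditions to FDs destroys both the dichotomy and the decidability of tractability. Cross dependencies do the same for minimum-weight repairs and, unless FP = #P, for counting. These conclusions extend to every language that can express the respective constraints, including denial constraints and other formalisms used in data cleaning [8].

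Our schemas are large, so classifications for small or restricted sets of CFDs remain possible. We leave open whether counting repairs, or certification with $k$ in the input, has a dichotomy under CFDs alone. Our arguments also do not address maximum-weight repairs.

## References

1. M. Arenas, L. Bertossi, J. Chomicki. Consistent query answers in inconsistent databases. PODS 1999.
2. A. Barsukov, F. R. Madelaine. On guarded extensions of MMSNP. CiE 2023; arXiv:2305.04234.
3. S. Bian, X. Ouyang, Z. Fan, P. Koutris. Naive Bayes classifiers over missing data: decision and poisoning. ICML 2024.
4. M. Calautti, E. Livshits, A. Pieris, M. Schneider. Counting database repairs entailing a query: the case of functional dependencies. PODS 2022.
5. J. Chomicki, J. Marcinkowski. Minimal-change integrity maintenance using tuple deletions. *Information and Computation* 197, 2005.
6. R. Dechter. Bucket elimination: a unifying framework for reasoning. *Artificial Intelligence* 113, 1999.
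7. J. Díaz, J. Torán. Classes of bounded nondeterminism. *Mathematical Systems Theory* 23, 1990.
8. W. Fan, F. Geerts. *Foundations of Data Quality Management*. Morgan & Claypool, 2012.
9. A. Z. Fan, P. Koutris. Certifiable robustness for nearest neighbor classifiers. ICDT 2022.
10. W. Fan, F. Geerts, X. Jia, A. Kementsietsidis. Conditional functional dependencies for capturing data inconsistencies. *ACM TODS* 33(2), 2008.
11. T. Feder, M. Y. Vardi. The computational structure of monotone monadic SNP and constraint satisfaction. *SIAM Journal on Computing* 28(1), 1998.
12. G. Fontaine. Why is it hard to obtain a dichotomy for consistent query answering? *ACM TOCL* 16(1), 2015.
13. B. Karlaš, P. Li, R. Wu, N. M. Gürel, X. Chu, W. Wu, C. Zhang. Nearest neighbor classifiers over incomplete information: from certain answers to certain predictions. *PVLDB* 14(3), 2020.
14. B. Kimelfeld, E. Livshits. Optimal repairs for unary functional dependencies: resolving the case of updates. arXiv:2608.15328, 2026.
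15. C. M. R. Kintala, P. C. Fischer. Refining nondeterminism in relativized polynomial-time bounded computations. *SIAM Journal on Computing* 9(1), 1980.
16. P. Koutris, J. Wijsen. Consistent query answering for self-join-free conjunctive queries under primary key constraints. *ACM TODS* 42(2), 2017.
17. R. E. Ladner. On the structure of polynomial time reducibility. *Journal of the ACM* 22(1), 1975.
18. E. Livshits, B. Kimelfeld. Counting and enumerating (preferred) database repairs. PODS 2017.
19. E. Livshits, B. Kimelfeld, J. Wijsen. Counting subset repairs with functional dependencies. *Journal of Computer and System Sciences* 117, 2021. See also [18].
20. C. Lutz, F. Wolter. On the relationship between consistent query answering and constraint satisfaction problems. ICDT 2015.
21. C. H. Papadimitriou, M. Yannakakis. On limited nondeterminism and the complexity of the V-C dimension. *Journal of Computer and System Sciences* 53(2), 1996.
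22. T. Rekatsinas, X. Chu, I. F. Ilyas, C. Ré. HoloClean: holistic data repairs with probabilistic inference. *PVLDB* 10(11), 2017.
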